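# Recovering a heavy-tailed Gaussian copula model from its minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pareto-tailed Gaussian copula model of Das (2023), each correlation is estimated from the tail indices of two margins and of their minimum. This is possible only below a threshold set by the ratio of the marginal indices. We ask what can be learned from one variable, the minimum of all coordinates, when neither the margins nor the minimizing coordinate are observed. If the marginal tails are distinct, the tail of the minimum determines the dimension, all tail indices and scaling constants, and the whole correlation matrix. The only ambiguity concerns coordinates that are independent of all others. The result holds in every dimension and for every positive definite correlation matrix, provided the second order exponent of the margins exceeds an explicit bound, which cannot be lowered. We estimate all parameters consistently from the minima, at rate $\sqrt n$ if the tails are exactly Pareto. For identical margins, the same identification statement would imply the graph reconstruction conjecture.

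## 1 Introduction

Several heavy-tailed variables are large together exactly when their minimum is large, so the minimum is the usual summary of joint extremes. Das (2023) uses it for inference in a model with Gaussian dependence and unequal tail indices. For two coordinates with tail indices $\alpha_1>\alpha_2$ and correlation $\rho<\sqrt{\alpha_2/\alpha_1}$, the minimum has tail index
$$\frac{\alpha_1+\alpha_2-2\rho\sqrt{\alpha_1\alpha_2}}{1-\rho^2}.\tag{1.1}$$
Three Hill estimators therefore give an estimator of $\rho$. For larger $\rho$, the tail index is $\alpha_1$ and no longer depends on $\rho$.

How much of the model does the tail of the minimum determine, if we use more than its index? We show that it typically determines everything, and that the reason is the inequality of the marginal tails.

### 1.1 The model

**Definition 1.1.** Let $\eta=(\boldsymbol\alpha,\boldsymbol\theta,\Sigma)$, where $\boldsymbol\alpha,\boldsymbol\theta\in(0,\infty)^d$ and $\Sigma$ is a positive definite correlation matrix. For $\beta>0$, write $\boldsymbol X=(X^1,\dots,X^d)\in\mathrm{PGC}_\beta(\eta)$ if the following hold.

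(i) The copula of $\boldsymbol X$ is Gaussian with correlation matrix $\Sigma$.

(ii) Each margin $F_j$ is continuous, is strictly increasing on its support, and satisfies
$$\overline F_j(t)=\theta_jt^{-\alpha_j}\bigl(1+O(t^{-\beta})\bigr),\qquad t\to\infty.$$

This is the model of Das (2023) with a second order condition of the type used by Hall (1982). Pareto margins satisfy (ii) for all $\beta$. Burr, Fréchet, generalized Pareto and Student margins satisfy it for some $\beta$.

We say that $\eta$ has *distinct margins* if the pairs $(\alpha_j,\theta_j)$ are distinct. A coordinate $j$ is *isolated* if $\Sigma_{jl}=0$ for all $l\ne j$. The other coordinates form the *core*. Put $Y=\min_jX^j$ and
$$\gamma(\eta)=\min_{\boldsymbol z\ge\sqrt{\boldsymbol\alpha}}\boldsymbol z^\top\Sigma^{-1}\boldsymbol z,\qquad \Gamma(\eta)=\sqrt{\boldsymbol\alpha}^{\,\top}\Sigma^{-1}\sqrt{\boldsymbol\alpha},\qquad \delta(\eta)=\Gamma(\eta)-\gamma(\eta).$$
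By Das (2023, Theorem 2.1),
$$\mathbb P(Y>t)=t^{-\gamma(\eta)+o(1)}.\tag{1.2}$$
The *gap* $\delta(\eta)$ is nonnegative, and it vanishes exactly when $\Sigma^{-1}\sqrt{\boldsymbol\alpha}\ge\boldsymbol 0$. For $d=2$, $\Gamma$ is the expression (1.1), whatever the value of $\rho$.

**Definition 1.2.** The class $\mathcal P_\beta$ is the union of $\mathrm{PGC}_\beta(\eta)$ over all dimensions and all $\eta$ with distinct margins and $\delta(\eta)<\beta$.

### 1.2 Motivation and related literature

First order asymptotics for Gaussian joint tails are given by Hashorva and Hüsler (2003). Das and Fasen-Hartmann (2023) and Das (2023) transfer them to heavy-tailed margins. A leading term is described by three numbers, so it cannot identify a general model.

Identification from an unlabelled minimum or maximum has been studied mainly for normal vectors, following Anderson and Ghurye (1977) and Basu and Ghosh (1978). Dai and Mukherjea (2001) treat any dimension under a common correlation. Davis and Mukherjea (2007) treat three dimensions with negative correlations. Restrepo, Marín and Solano (2015) treat centred trivariate vectors with $\Sigma^{-1}\boldsymbol 1>\boldsymbol 0$. Mulgund (2026) shows that the standard normal vector is characterized by its maximum among centred normal vectors.

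In the theory of competing risks one usually also observes which coordinate is smallest. Even then the joint law is not identified without restrictions (Tsiatis, 1975). Czado and Van Keilegom (2021) give sufficient conditions for two labelled risks with parametric margins and copula. On the logarithmic scale, our problem includes series systems of exponential components with Gaussian dependence in which the cause of failure is never recorded.

We know of no earlier result that identifies every correlation matrix from an unlabelled minimum in dimension above three. Our argument uses the branch points of the normal quantile function, and it does not apply to normal margins.

Section 2 contains the identification theorem and shows that its condition on $\beta$ is sharp. Sections 3 and 4 treat consistency and asymptotic normality. Section 5 considers identical margins, and Section 6 concludes. Longer proofs and auxiliary results are in Appendices A and B.

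### 1.3 Notations

| Symbol | Meaning |
|---|---|
| $\varphi,\Phi,\overline\Phi$ | Standard normal density, distribution function and survival function |
| $\varphi_\Sigma$, $\Omega$ | Density of $\mathcal N(\boldsymbol 0,\Sigma)$, and $\Sigma^{-1}$ |
| $\overline\Phi_\Sigma(\boldsymbol z)$ | $\int_{\mathbb R_+^d}\varphi_\Sigma(\boldsymbol z+\boldsymbol x)\,d\boldsymbol x$, an entire function of $\boldsymbol z\in\mathbb C^d$ |
| $G_\eta(t)$ | $\overline\Phi_\Sigma\bigl(\overline\Phi^{-1}(\theta_1t^{-\alpha_1}),\dots,\overline\Phi^{-1}(\theta_dt^{-\alpha_d})\bigr)$, for $t>\max_j\theta_j^{1/\alpha_j}$ |
| $\Sigma_S$ | Principal submatrix indexed by $S$ |

Vector inequalities and square roots are componentwise, and complex square roots are principal. The function $G_\eta$ is the tail of the minimum under exact Pareto margins. It is real analytic in $(\eta,t)$.

## 2 Identification from the tail of the minimum

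The second order condition passes from the margins to the minimum.

**Proposition 2.1.** If $\boldsymbol X\in\mathrm{PGC}_\beta(\eta)$, then $\mathbb P(Y>t)=G_\eta(t)\bigl(1+O(t^{-\beta})\bigr)$.

Our main result says that knowing the tail to this accuracy is enough.

**Theorem 2.2.** Let $\boldsymbol X,\boldsymbol X'\in\mathcal P_\beta$ have parameters $\eta,\eta'$ and minima $Y,Y'$. Their dimensions may differ. Then
$$\mathbb P(Y'>t)=\mathbb P(Y>t)\bigl(1+O(t^{-\beta})\bigr),\qquad t\to\infty,\tag{2.1}$$
if and only if both of the following hold.

(i) After relabelling, the two cores have the same size, tail indices, scaling constants and correlation matrix.

(ii) The sum of the $\alpha_j$ and the product of the $\theta_j$ over the isolated coordinates are the same in both models.

In particular, if $\eta$ has no isolated coordinate, then (2.1) forces $\eta'=\eta$ up to relabelling.

Both results are proved in Appendix A.

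**Remark 2.3.**

(a) With exactly Pareto tails, $\beta$ can be taken as large as we like. The theorem then places no restriction on $\Sigma$.

(b) The ambiguity in (ii) is unavoidable. Independent standard Pareto variables with indices $1,4$ have the same minimum in law as those with indices $2,3$.

(c) The proof continues $G_\eta(e^s)$ through the complex plane from $s=+\infty$ to $s=-\infty$. For each $\boldsymbol\varepsilon\in\{-1,1\}^d$, there is a path along which the continuation grows at the exponential rate
$$\sum_{j,l}\varepsilon_j\varepsilon_l\sqrt{\alpha_j\alpha_l}\;\Omega_{jl}.$$
No constrained minimum appears here, so there is no threshold. These $2^d$ rates give the off-diagonal entries of $\Omega$. Distinct margins have different sets of branch points, which is why the signs can be chosen independently.

In two dimensions the condition on $\beta$ is explicit, and identification fails on the other side of it.

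**Corollary 2.4.** Let $d=2$, $\alpha_1>\alpha_2$ and $\rho\ne0$, and put $\rho^*=\sqrt{\alpha_2/\alpha_1}$. Then
$$\delta(\eta)=\begin{cases}0,&\rho\le\rho^*,\\[1mm] (\rho\sqrt{\alpha_1}-\sqrt{\alpha_2})^2/(1-\rho^2),&\rho>\rho^*.\end{cases}$$

(i) If $\beta>\delta(\eta)$ and $\boldsymbol X\in\mathrm{PGC}_\beta(\eta)$, then the tail of $Y$ identifies all five parameters within $\mathcal P_\beta$.

(ii) Let $0<\beta<\delta(\eta)$, and let $\boldsymbol X$ have parameter $\eta$ and exact Pareto margins. For every $\rho'$ close enough to $\rho$, there is $\boldsymbol X'\in\mathrm{PGC}_\beta(\boldsymbol\alpha,\boldsymbol\theta,\rho')$ whose minimum has exactly the same law as $Y$.

*Proof.* For $\rho>\rho^*$, subtract $\gamma=\alpha_1$ from (1.1) to get $\delta$. Part (i) is Theorem 2.2.

For (ii), take $\rho'\in(\rho^*,1)$ whose gap $\delta'$ exceeds $\beta$. Put $z_j(t)=\overline\Phi^{-1}(\theta_jt^{-\alpha_j})\sim\sqrt{2\alpha_j\log t}$. For a correlation $r>0$, conditioning on the first coordinate gives
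$$0\le1-\frac{\overline\Phi_r(x,y)}{\overline\Phi(x)}\le\Phi\Bigl(\frac{y-rx}{\sqrt{1-r^2}}\Bigr).$$
Hence, for $r\in\{\rho,\rho'\}$ and uniformly in $|x-z_1(t)|\le1$,
$$\overline\Phi_r(x,z_2(t))=\overline\Phi(x)\bigl(1+O(t^{-\beta})\bigr).\tag{2.2}$$

Since $0<G_\eta<\overline\Phi(z_2)$, the equation $\overline\Phi_{\rho'}(w(t),z_2(t))=G_\eta(t)$ defines a smooth function $w$. Using (2.2) at $x=z_1$ and $x=z_1\pm1$ shows that $|w-z_1|<1$ for large $t$. Using it at $x=w$ then gives
$$\overline\Phi(w(t))=\theta_1t^{-\alpha_1}\bigl(1+O(t^{-\beta})\bigr).$$

Differentiating the defining equation shows that $dw/dt$ has the sign of
$$-\frac{dG_\eta}{dt}-\alpha_2\theta_2t^{-\alpha_2-1}\,\overline\Phi\Bigl(\frac{w-\rho'z_2}{\sqrt{1-\rho'^2}}\Bigr).$$
The first term is at least $\alpha_1\theta_1t^{-\alpha_1-1}\overline\Phi\bigl((z_2-\rho z_1)/\sqrt{1-\rho^2}\bigr)\sim\alpha_1\theta_1t^{-\alpha_1-1}$. The subtracted term is $t^{-\alpha_1-\delta'-1+o(1)}$. So $w$ is strictly increasing on some $[T,\infty)$.

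On $[T,\infty)$, give $\boldsymbol X'$ the margins $\Phi(w(t))$ and $\Phi(z_2(t))$. For $t<T$, use $\Phi(w(T)-\lambda(t))$ and $\Phi(z_2(T)-\lambda(t))$, where $\lambda(t)\in(0,\infty]$ is chosen so that $\mathbb P(Y'>t)=\mathbb P(Y>t)$. The distribution function of $Y$ is continuous and strictly increasing on its support, so these margins are too. ∎

**Remark 2.5.** The gap takes every positive value as $\rho$ runs through $(\rho^*,1)$. Hence the bound $\delta<\beta$ in Definition 1.2 cannot be replaced by any larger bound.

Das (2023, Section 5) simulates tail indices $2$ and $3$ with $\rho=0.9$, a case beyond the range of the estimator proposed there. Its gap is about $0.11$, so a mild second order condition restores identification.

## 3 Parameter estimation

Fix $d\ge2$. Let $\mathcal K$ be a compact set of parameters with $\alpha_1<\dots<\alpha_d$ and no isolated coordinates. Choose $t_0$ larger than every $\theta_j^{1/\alpha_j}$ on $\mathcal K$.

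We observe only i.i.d. copies $Y_1,\dots,Y_n$ of the minimum. Let $H$ and $H_n$ be their true and empirical survival functions, and let $\hat\eta_n$ be a measurable minimizer over $\mathcal K$ of
$$Q_n(\eta)=\sup_{t_0\le t\le\log n}t^\beta\,\Bigl|\frac{H_n(t)}{G_\eta(t)}-1\Bigr|.$$

**Theorem 3.1.** Suppose that $\delta<\beta$ on $\mathcal K$ and that $\boldsymbol X\in\mathrm{PGC}_\beta(\eta_0)$ with $\eta_0\in\mathcal K$. Then $\hat\eta_n\to\eta_0$ almost surely.

*Proof.* By Proposition 2.1, $C=\sup_{t\ge t_0}t^\beta|H(t)/G_{\eta_0}(t)-1|$ is finite. Almost surely $\sup_t|H_n-H|=O(\sqrt{\log n/n})$. By (1.2), $t^\beta/G_{\eta_0}(t)$ is bounded on $[t_0,\log n]$ by a power of $\log n$. Hence
$$\limsup Q_n(\hat\eta_n)\le\limsup Q_n(\eta_0)\le C.$$
Every limit point $\eta^*$ of $(\hat\eta_n)$ therefore satisfies $|H(t)/G_{\eta^*}(t)-1|\le Ct^{-\beta}$ for all $t\ge t_0$. Theorem 2.2, applied to $\boldsymbol X$ and the exact Pareto model with parameter $\eta^*$, gives $\eta^*=\eta_0$. ∎

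By Corollary 2.4(ii), no estimator based on the minima is consistent throughout $\mathrm{PGC}_\beta$ near a bivariate parameter with $\delta>\beta$.

## 4 Asymptotic normality

An injective parametrization can have a singular derivative, which would rule out the usual $\sqrt n$ theory. That does not happen here.

**Proposition 4.1.** Let $\eta$ have distinct margins and no isolated coordinate. Then the partial derivatives of $G_\eta(t)$ with respect to the $2d+\binom d2$ parameters are linearly independent on every open interval of $t$.

The proof is in Appendix A.3. Now fix $t_1>t_0$, and let $\tilde\eta_n$ be a measurable minimizer over $\mathcal K$ of $\int_{t_0}^{t_1}(H_n-G_\eta)^2\,dt$.

**Theorem 4.2.** Suppose that $\eta_0$ is interior to $\mathcal K$ and that the margins are exactly Pareto for $t\ge t_0$. Put $g(t)=\nabla_\eta G_\eta(t)|_{\eta=\eta_0}$ and
$$V=\int_{t_0}^{t_1}gg^\top dt,\qquad W=\int_{t_0}^{t_1}\!\!\int_{t_0}^{t_1}\bigl(H(t\vee t')-H(t)H(t')\bigr)g(t)g(t')^\top dt\,dt'.$$
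Then $V$ is invertible and
$$\sqrt n\,(\tilde\eta_n-\eta_0)\xrightarrow{d}\mathcal N(\boldsymbol 0,V^{-1}WV^{-1}).$$

*Proof.* Proposition 4.1 shows that $V$ is invertible. Almost surely, every limit point $\eta^*$ of $(\tilde\eta_n)$ has $G_{\eta^*}=G_{\eta_0}$ on $[t_0,t_1]$, and hence on $[t_0,\infty)$ by analyticity. Theorem 2.2 with large $\beta$ gives $\tilde\eta_n\to\eta_0$.

Eventually $\int(H_n-G_{\tilde\eta_n})\nabla G_{\tilde\eta_n}\,dt=0$. Expanding $G_{\tilde\eta_n}$ about $\eta_0$ gives
$$(V+o_P(1))\sqrt n\,(\tilde\eta_n-\eta_0)=\int_{t_0}^{t_1}\sqrt n\,(H_n-H)\,g\,dt+o_P(1).$$
The right side converges to $\mathcal N(\boldsymbol 0,W)$ by Donsker's theorem. ∎

## 5 Identical margins

The *deck* of a graph is the multiset of its vertex-deleted subgraphs, up to isomorphism. The reconstruction conjecture (Kelly, 1957; Ulam, 1960) asserts that a graph on at least three vertices is determined by its deck. To our knowledge it is open.

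**Proposition 5.1.** Let $A,A'$ be the adjacency matrices of two graphs on $d\ge3$ vertices with the same deck, and let $0<c<1/(2d)$. Give all coordinates the same Pareto margin. Then the Gaussian copulas with matrices $I+cA$ and $I+cA'$ give the same law of the minimum.

Consequently, Theorem 2.2 without the assumption of distinct margins would imply the reconstruction conjecture.

*Proof.* Let $\Sigma=I+cA$ and $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\Sigma)$. Put $\gamma_S=\boldsymbol 1^\top\Sigma_S^{-1}\boldsymbol 1$, with $\gamma_\emptyset=0$. Since $\|cA_S\|_\infty<1/2$, the Neumann series gives $\Sigma_S^{-1}\boldsymbol 1>\boldsymbol 0$ for every nonempty $S$.

For $j\notin S$, let $\sigma_{j|S}$ be the conditional standard deviation of $Z_j$ given $\boldsymbol Z_S$, and put
$$b_{j|S}=(1-\Sigma_{jS}\Sigma_S^{-1}\boldsymbol 1)/\sigma_{j|S}.$$
Block inversion gives $b_{j|S}=\sigma_{j|S}(\Sigma_{S\cup j}^{-1}\boldsymbol 1)_j>0$ and $b_{j|S}^2=\gamma_{S\cup j}-\gamma_S$.

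Let $P_S(x)=\mathbb P(Z_j>x\text{ for all }j\notin S\mid\boldsymbol Z_S=x\boldsymbol 1)$, which equals one for the full set. The standardized conditional thresholds are $xb_{j|S}$. Differentiating in $x$ and integrating back from $+\infty$ gives, for proper subsets $S$,
$$P_S(x)=\sum_{j\notin S}\int_x^\infty b_{j|S}\,\varphi(b_{j|S}\,y)\,P_{S\cup j}(y)\,dy.$$
This is a reduction in the spirit of Plackett (1954). It shows that $P_\emptyset$ depends only on the multiset of sequences $(\gamma_{S_1},\dots,\gamma_{S_d})$, taken over the chains $S_1\subset\dots\subset S_d$ with $|S_k|=k$.

Grouping the chains by $S_{d-1}$ shows that the deck determines this multiset apart from the common last entry. If $\bar A$ is the adjacency matrix of the complement, the matrix determinant lemma gives
$$\det\bigl((1-c)I-c\bar A\bigr)=\det(I+cA)\,(1-c\gamma_{S_d}).$$
The deck determines the characteristic polynomial of a graph (Tutte, 1979), and it also determines the deck of the complement. So it determines $\gamma_{S_d}$. ∎

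## 6 Conclusion

Unequal marginal tails create the threshold beyond which the tail index of the minimum ignores the correlation. They also allow the tail of a single minimum to determine the model. We close with three limitations.

(i) The boundary case $\beta=\delta(\eta)$ is not settled.

(ii) Theorem 3.1 gives no rate. The $\sqrt n$ rate is proved only for tails that are exactly Pareto above a fixed level.

(iii) We have not studied finite samples. The variance in Theorem 4.2 may be very large, and observations of the full vector should be used when they are available.

## References

Anderson, T. W. and Ghurye, S. G. (1977). Identification of parameters by the distribution of a maximum random variable. *J. Roy. Statist. Soc. B* **39**, 337–342.

Basu, A. P. and Ghosh, J. K. (1978). Identifiability of the multinormal and other distributions under competing risks model. *J. Multivariate Anal.* **8**, 413–429.

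Czado, C. and Van Keilegom, I. (2021). Dependent censoring based on copulas. arXiv:2104.06872.

Dai, M. and Mukherjea, A. (2001). Identification of the parameters of a multivariate normal vector by the distribution of the maximum. *J. Theoret. Probab.* **14**, 267–298.

Das, B. (2023). Inference for heavy-tailed data with Gaussian dependence. arXiv:2305.05520.

Das, B. and Fasen-Hartmann, V. (2023). On heavy-tailed risks under Gaussian copula: the effects of marginal transformation. arXiv:2304.05004.

Davis, J. and Mukherjea, A. (2007). Identification of parameters by the distribution of the minimum: the tri-variate normal case with negative correlations. *J. Multivariate Anal.* **98**.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. B* **44**, 37–42.

Hashorva, E. and Hüsler, J. (2003). On multivariate Gaussian tails. *Ann. Inst. Statist. Math.* **55**, 507–522.

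Kelly, P. J. (1957). A congruence theorem for trees. *Pacific J. Math.* **7**, 961–968.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

Nevanlinna, R. (1932). Über Riemannsche Flächen mit endlich vielen Windungspunkten. *Acta Math.* **58**, 295–373.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

Restrepo, R., Marín, C. and Solano, J. (2015). Recovering a Gaussian distribution from its minimum. arXiv:1508.02092.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

Tutte, W. T. (1979). All the king's horses: a guide to reconstruction. In *Graph Theory and Related Topics*, 15–33. Academic Press.

Ulam, S. M. (1960). *A Collection of Mathematical Problems*. Interscience.

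## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

The function $f=\log\overline\Phi_\Sigma$ on $\mathbb R^d$ is decreasing in each coordinate and concave by Prékopa's theorem. Integrating $\varphi_\Sigma$ over a unit cube gives $0\ge f(\boldsymbol z)\ge-C(1+|\boldsymbol z|^2)$. With $h=1+|\boldsymbol z|$, concavity yields
$$0\le-\partial_jf(\boldsymbol z)\le\frac{f(\boldsymbol z)-f(\boldsymbol z+he_j)}h=O(1+|\boldsymbol z|).$$

Both $\overline\Phi^{-1}(\overline F_j(t))$ and $\overline\Phi^{-1}(\theta_jt^{-\alpha_j})$ are asymptotic to $\sqrt{2\alpha_j\log t}$. Since $(-\log\overline\Phi)'(z)\ge z$, they differ by $O(t^{-\beta}/\sqrt{\log t})$. The corresponding values of $f$ therefore differ by $O(t^{-\beta})$. ∎

### A.2 Proof of Theorem 2.2

We use the complex quantile function $\psi$ of Lemma B.1. It is holomorphic on
$$\mathcal D=\{\operatorname{Re}w>\log2\}\cup\{|\operatorname{Im}w|>\pi/2\},$$
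and satisfies $\overline\Phi(\psi(w))=e^{-w}$ and $\psi(w)=\sqrt{2w}+o(1)$ as $|w|\to\infty$.

The first step turns agreement to a finite order into equality.

**Lemma A.1.** If $G_\eta(t)-G_{\eta'}(t)=O(t^{-M})$ for some $M>\Gamma^*:=\max(\Gamma(\eta),\Gamma(\eta'))$, then $G_\eta=G_{\eta'}$ wherever both are defined.

*Proof.* For large real $s$, we have $G_\eta(e^s)=\overline\Phi_\Sigma(\boldsymbol z)$ with $z_j=\psi(\alpha_js-\log\theta_j)$. So for large enough $\sigma$ and $\tau$, the function $D(s)=G_\eta(e^s)-G_{\eta'}(e^s)$ extends holomorphically to a neighbourhood of $\{\operatorname{Re}s\ge\sigma\}\cup\{\operatorname{Im}s\ge\tau\}$. By Lemma B.2(i), $|D(s)|\le Ce^{L|s|}$ on this set for some $C,L$.

Put $f(s)=D(s)e^{(M+iL)s}$. It is of exponential type and is bounded on both edges of the quadrant $\{\operatorname{Re}s\ge\sigma,\ \operatorname{Im}s\ge0\}$. By the Phragmén–Lindelöf principle, it is bounded in the quadrant.

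At $s=-R+i\tau$ with $R\to\infty$, we have $\boldsymbol z=i\sqrt{2R}\sqrt{\boldsymbol\alpha}+o(1)$, and likewise for $\eta'$. Lemma B.2(i) gives
$$|f(-R+i\tau)|\le e^{-(M-\Gamma^*+o(1))R}.$$
Thus $f$ is bounded on the line $\operatorname{Im}s=\tau$, and
$$\int_{\mathbb R}\frac{\log|f(x+i\tau)|}{1+x^2}\,dx=-\infty.$$

For a nonzero holomorphic function of exponential type in a closed half-plane that is bounded on the boundary, this integral is finite (Koosis, 1988, Chapter III). Hence $f\equiv0$, and the identity theorem finishes the proof. ∎

The second step supplies the paths. Let $(\alpha_j,\theta_j)$, $1\le j\le p$, be distinct pairs. Put
$$s_j=\frac{\log\theta_j}{\alpha_j},\qquad s_*=\min_js_j-1,\qquad u_j(s)=e^{-\alpha_j(s-s_j)},$$
and let $z_j(s)=\overline\Phi^{-1}(u_j(s))$ for real $s>s_j$.

**Lemma A.2.** There is an odd integer $K>0$ with the following property. For any odd integers $k_1,\dots,k_p$ with all $|k_j|\ge K$, there is a path in $\mathbb C$ from a real point $s>\max_js_j$ to $s_*$ along which every $z_j$ continues analytically. The resulting branches on $(-\infty,s_*]$ are
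$$z_j(s)=-\psi\bigl(-\log(u_j(s)-1)+i\pi k_j\bigr).\tag{A.1}$$

*Proof.* Order the pairs so that $\alpha_1\le\dots\le\alpha_p$. The zeros of $1-u_j$ are simple and form the set $s_j+(2\pi i/\alpha_j)\mathbb Z$. All paths below avoid all these zeros.

Let $v_j$ be the continuation of $-\log(1-u_j)$ from its real branch on $(s_j,\infty)$. Just to the right of $s_j$ we have $z_j=-\psi(v_j)$. From there, $z_j$ continues by this formula as long as $v_j$ stays in $\mathcal D$.

We use finitely many circles, each centred at a zero. Choose them so small that their closed discs contain no other zeros, and that $|1-u_l|<1/2$ on a disc whenever its centre is a zero of $1-u_l$. For such $l$, we have $\operatorname{Re}v_l>\log2$ on the circle, and each counterclockwise turn adds $-2\pi i$ to $v_l$. For the other $l$, a full turn leaves $v_l$ unchanged.

*Step 1: reaching one family of branches.* Move left along the real axis to $s_*$, passing each distinct point $s_j$ by $n+\frac12$ counterclockwise turns on its circle.

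The function $z_j$ is holomorphic near $(s_j,\infty)$, so the circles met before $s_j$ do not affect it if they are small enough. On its own circle, $v_j\in\mathcal D$. On the rest of the path, $\operatorname{Im}v_j=-2\pi n+O(1)$ uniformly in $n$, so $v_j\in\mathcal D$ if $n$ is large. This gives (A.1) with all $k_j=-(2n+1)$, for every large $n$.

*Step 2: changing a branch.* The point $q_j=s_j+2\pi i/\alpha_j$ is a zero of $1-u_l$ exactly when $s_l=s_j$ and $\alpha_l/\alpha_j$ is an integer. This holds for $l=j$. It fails for $l<j$, because the pairs are distinct.

Fix an arc from $s_*$ to the circle about $q_j$. Follow the arc, make $n\in\mathbb Z$ turns, and return along the arc. This loop subtracts $2n$ from $k_j$ and from certain $k_l$ with $l>j$. It leaves the other entries unchanged.

Choose an odd $K$ so that $\pi K-\pi/2$ exceeds the variation of every $\operatorname{Im}v_l$ along each of the $p$ arcs followed by one turn. Call a vector $\boldsymbol k$ of odd integers *admissible* if all $|k_l|\ge K$. Suppose that $\boldsymbol k$ is admissible before and after a loop. Then $\operatorname{Re}v_l>\log2$ while the loop circles a zero of $1-u_l$, and $|\operatorname{Im}v_l|>\pi/2$ at all other times. So every $v_l$ stays in $\mathcal D$.

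*Step 3: reaching all admissible vectors.* We show by downward induction on $j$ that any admissible $\boldsymbol k$ can be moved to any admissible $\boldsymbol k'$ that agrees with it in the entries $l<j$. For $j=p+1$ there is nothing to prove.

For $j\le p$, first use the induction hypothesis to make $k_l\ge K+|k_j-k_j'|$ for all $l>j$. Next apply the loop about $q_j$ with $n=(k_j-k'_j)/2$, which preserves admissibility. Finally use the induction hypothesis to correct the entries $l>j$. The case $j=1$, together with Step 1, proves the lemma. ∎

*Proof of Theorem 2.2.* The function $G_\eta$ is the corresponding function for the core, multiplied by $\theta_jt^{-\alpha_j}$ for each isolated $j$. So (i) and (ii) imply $G_\eta=G_{\eta'}$ for large $t$, and (2.1) follows from Proposition 2.1.

Conversely, assume (2.1). By (1.2), both models have the same $\gamma$. By Proposition 2.1, $G_\eta-G_{\eta'}=O(t^{-M})$ for every $M<\gamma+\beta$. Since both gaps are below $\beta$, we can take $M>\Gamma^*$. Lemma A.1 gives $G_\eta=G_{\eta'}$.

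List the distinct pairs $(\alpha_j,\theta_j)$, $1\le j\le p$, that occur in at least one model. Each model uses each pair at most once. Regard $\overline\Phi_\Sigma$ and $\overline\Phi_{\Sigma'}$ as entire functions on $\mathbb C^p$, each depending only on its own coordinates. Pad $\Omega$ and $\Omega'$ with zeros to size $p\times p$. The identity
$$\overline\Phi_\Sigma(\boldsymbol z(s))=\overline\Phi_{\Sigma'}(\boldsymbol z(s))$$
persists along every path of Lemma A.2.

Given $\boldsymbol\varepsilon\in\{-1,1\}^p$, take $k_j=-\varepsilon_jK$. By (A.1),
$$z_j(-R)=i\varepsilon_j\sqrt{2\alpha_jR}+o(1),\qquad R\to\infty.$$
Applying Lemma B.2(ii) to each model gives
$$\sum_{j,l}\varepsilon_j\varepsilon_l\sqrt{\alpha_j\alpha_l}\,(\Omega_{jl}-\Omega'_{jl})=0.$$
Fix $j\ne l$, multiply by $\varepsilon_j\varepsilon_l$, and average over $\boldsymbol\varepsilon$. This gives $\Omega_{jl}=\Omega'_{jl}$.

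A coordinate belongs to the core exactly when its row of $\Omega$ has a nonzero off-diagonal entry. So the two cores are the same subset $S$ of the list, and they have the same marginal parameters. Moreover, $\Omega_S=\Sigma_S^{-1}$ and $\Omega'_S=(\Sigma'_S)^{-1}$.

We finish with the uniqueness argument of covariance selection (Dempster, 1972). The matrix $E=\Sigma_S-\Sigma'_S$ has zero diagonal, while $\Omega_SE\,\Omega'_S=\Omega'_S-\Omega_S$ is diagonal. Hence
$$0=\operatorname{tr}(E\,\Omega_SE\,\Omega'_S)=\bigl\|\Omega_S^{1/2}E\,(\Omega'_S)^{1/2}\bigr\|_F^2,$$
so $E=0$. This proves (i). Cancelling the common core factor in $G_\eta=G_{\eta'}$ gives (ii). ∎

### A.3 Proof of Proposition 4.1

Let dots denote differentiation in a parameter direction $(\dot{\boldsymbol\alpha},\dot{\boldsymbol\theta},\dot\Sigma)$, and suppose that $\dot G_\eta(e^s)=0$ on an interval. Differentiating under the integral gives
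$$\int_{\mathbb R_+^d}\varphi_\Sigma(\boldsymbol z+\boldsymbol x)\Bigl[(\boldsymbol z+\boldsymbol x)^\top\Omega\dot{\boldsymbol z}+\tfrac12(\boldsymbol z+\boldsymbol x)^\top\dot\Omega(\boldsymbol z+\boldsymbol x)+\tfrac12\operatorname{tr}(\Omega\dot\Sigma)\Bigr]d\boldsymbol x=0,\tag{A.2}$$
where
$$\dot z_j=\bigl(\dot\alpha_js-\dot\theta_j/\theta_j\bigr)\frac{u_j(s)}{\varphi(z_j)}.$$
The left side of (A.2) is entire in $(s,\boldsymbol z)$. So (A.2) also holds on every family of branches (A.1).

Among the vectors $\boldsymbol a=(\varepsilon_j\sqrt{\alpha_j})_j$ with $\varepsilon_j=\pm1$, choose one that maximizes $\boldsymbol a^\top\Omega\boldsymbol a$. Changing one sign cannot increase the form, so $a_j(\Omega\boldsymbol a)_j\ge\Omega_{jj}\alpha_j>0$. Thus Lemma B.2(iii) applies to $\boldsymbol a$ and provides a neighbourhood $U$ of $i\boldsymbol a$.

Take $s=-R\to-\infty$ and $r=\sqrt{2R}$. For fixed small $y_j>0$, choose odd integers $k_j=k_j(R)$ with $\pi k_j/R\to-\varepsilon_jy_j$. Then
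$$z_j/r\to\zeta_j:=-\sqrt{-\alpha_j-i\varepsilon_jy_j},$$
and $\boldsymbol\zeta\in U$ if the $y_j$ are small enough.

Let $m$ be the Mills ratio of Lemma B.1. Since $1-u_j=\varphi(z_j)m(-z_j)$ and $u_j\to\infty$, we have $u_j/\varphi(z_j)\sim1/z_j$. Divide (A.2) by $\overline\Phi_\Sigma(\boldsymbol z)$ and use Lemma B.2(iii) to get
$$\boldsymbol z^\top\Omega\dot{\boldsymbol z}+\tfrac12\boldsymbol z^\top\dot\Omega\boldsymbol z=O\bigl(|\dot{\boldsymbol z}|/r+\|\dot\Sigma\|\bigr).\tag{A.3}$$
Here $\dot{\boldsymbol z}=O(r)$. Dividing by $R$ and taking the limit gives
$$\sum_{j,l}\dot\alpha_j\,\Omega_{jl}\,\frac{\zeta_l}{\zeta_j}=\boldsymbol\zeta^\top\dot\Omega\boldsymbol\zeta.$$

Each $\zeta_j$ ranges independently over an arc, so this is an identity of Laurent polynomials. Its two sides are homogeneous of degrees zero and two, so both vanish. Thus $\dot\Omega=0$, and $\dot\alpha_j\Omega_{jl}=0$ for all $l\ne j$. Since no coordinate is isolated, $\dot{\boldsymbol\alpha}=\boldsymbol 0$.

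Now $\dot\Sigma=0$ and $\dot{\boldsymbol z}=O(1/r)$. Taking the limit in (A.3) itself gives
$$\sum_{j,l}(\dot\theta_j/\theta_j)\,\Omega_{jl}\,\zeta_l/\zeta_j=0.$$
The same comparison of coefficients yields $\dot{\boldsymbol\theta}=\boldsymbol 0$. ∎

## Appendix B: Auxiliary results

The Riemann surface of the inverse error function is classical (Nevanlinna, 1932). We need only one of its charts, which we construct directly.

**Lemma B.1.** The Mills ratio $m=\overline\Phi/\varphi$ satisfies $zm(z)\to1$ as $|z|\to\infty$ in $\operatorname{Re}z\ge0$. There is a holomorphic map $\psi:\mathcal D\to\{\operatorname{Re}z>0\}$, real on $(\log2,\infty)$, such that $\overline\Phi(\psi(w))=e^{-w}$ and
$$\psi(w)=\sqrt{2w}+O\bigl(|w|^{-1/2}\log|w|\bigr),\qquad |w|\to\infty.$$

*Proof.* We have $m(z)=\int_0^\infty e^{-zx-x^2/2}dx$. Two integrations by parts give $zm(z)=1+O(1/|z|)$ in $\operatorname{Re}z\ge0$. Also $\operatorname{Re}m>0$ there, because
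$$m(z)=\int_{\mathbb R}\frac{\varphi(y)}{z+iy}\,dy\quad(\operatorname{Re}z>0),\qquad \operatorname{Re}m(iy)=\sqrt{\pi/2}\,e^{-y^2/2}.$$

On the closed right half-plane, define $\Lambda(z)=z^2/2+\log\sqrt{2\pi}-\log m(z)$, using the principal logarithm. Then $e^{-\Lambda}=\overline\Phi$, and $\Lambda'=1/m$ has positive real part. Integrating $\Lambda'$ along segments shows that $\Lambda$ is injective and that $\operatorname{Im}\Lambda(z)$ has the sign of $\operatorname{Im}z$. Moreover, $\Lambda(z)=z^2/2+O(\log|z|)$, so $\Lambda$ is proper.

Since $\operatorname{Re}\overline\Phi(iy)=1/2$ and $\Lambda(0)=\log2$, the image of the imaginary axis misses $\mathcal D$. Hence $\Lambda(\{\operatorname{Re}z>0\})\cap\mathcal D$ is nonempty, open and closed in the connected set $\mathcal D$, and so equals $\mathcal D$.

Put $\psi=\Lambda^{-1}$ on $\mathcal D$. Then $\psi(w)^2=2w+O(\log|w|)$. The points $\psi(w)$ and $\sqrt{2w}$ lie in the same closed quadrant, so $|\psi(w)+\sqrt{2w}|\ge|2w|^{1/2}$. The estimate follows. ∎

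**Lemma B.2.** Let $\boldsymbol a\in\mathbb R^d$.

(i) For all $\boldsymbol z\in\mathbb C^d$, $|\overline\Phi_\Sigma(\boldsymbol z)|\le\exp(\boldsymbol y^\top\Omega\boldsymbol y/2)$, where $\boldsymbol y=\operatorname{Im}\boldsymbol z$.

(ii) If $\boldsymbol z=ir\boldsymbol a+o(1)$ as $r\to\infty$, then $r^{-2}\log|\overline\Phi_\Sigma(\boldsymbol z)|\to\boldsymbol a^\top\Omega\boldsymbol a/2$.

(iii) If $\Omega\boldsymbol a$ has no zero entry, then $i\boldsymbol a$ has a neighbourhood $U$ with the following property. Whenever $\boldsymbol z/r\to\boldsymbol\zeta\in U$ as $r\to\infty$, we have $\overline\Phi_\Sigma(\boldsymbol z)\ne0$ eventually, and for every multi-index $\nu$,
$$\frac1{\overline\Phi_\Sigma(\boldsymbol z)}\int_{\mathbb R_+^d}\boldsymbol x^\nu\varphi_\Sigma(\boldsymbol z+\boldsymbol x)\,d\boldsymbol x=O(r^{-|\nu|}).$$

*Proof.* Part (i) follows from $|\varphi_\Sigma(\boldsymbol x+i\boldsymbol y)|=\varphi_\Sigma(\boldsymbol x)e^{\boldsymbol y^\top\Omega\boldsymbol y/2}$.

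For the other parts, write $\overline\Phi_\Sigma(\boldsymbol z)=\varphi_\Sigma(\boldsymbol z)J$, where
$$J=\int_{\mathbb R_+^d}\exp\bigl(-\boldsymbol x^\top\Omega\boldsymbol z-\tfrac12\boldsymbol x^\top\Omega\boldsymbol x\bigr)\,d\boldsymbol x.$$
Let $N=\{j:(\Omega\boldsymbol a)_j\ne0\}$. For $j\in N$, rotate the $j$th ray of integration to the direction $\omega_j=\exp(-i\phi\operatorname{sign}(\Omega\boldsymbol a)_j)$. If $\phi>0$ is small, then $\operatorname{Re}(\boldsymbol x^\top\Omega\boldsymbol x)\ge c|\boldsymbol x|^2$ throughout the rotations, for some $c>0$. By Cauchy's theorem, $J$ is unchanged.

At $\boldsymbol\zeta=i\boldsymbol a$ and for $j\in N$,
$$\operatorname{Re}\bigl(\omega_j(\Omega\boldsymbol\zeta)_j\bigr)=|(\Omega\boldsymbol a)_j|\sin\phi>0.$$
Let $U$ be the set of $\boldsymbol\zeta$ for which these real parts are positive. In case (ii), we have $\boldsymbol\zeta=i\boldsymbol a$ and $(\Omega\boldsymbol z)_j\to0$ for $j\notin N$. In case (iii), there are no indices outside $N$.

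In both cases, substitute $x_j=\omega_j\xi_j/r$ for $j\in N$. Dominated convergence gives
$$r^{|N|}J\to\prod_{j\in N}\frac1{(\Omega\boldsymbol\zeta)_j}\int_{\mathbb R_+^{N^c}}e^{-\boldsymbol x^\top\Omega_{N^c}\boldsymbol x/2}\,d\boldsymbol x\ne0,$$
where the integral is one if $N^c$ is empty.

In case (ii), $\log|\varphi_\Sigma(\boldsymbol z)|=r^2\boldsymbol a^\top\Omega\boldsymbol a/2+o(r^2)$, which proves the claim. In case (iii), the same rotation and substitution show that inserting $\boldsymbol x^\nu$ into $J$ gives $O(r^{-d-|\nu|})$. Dividing by $J$ completes the proof. ∎
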